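\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}

\newcommand{\Oh}[1]{\ensuremath{\mathcal{O}\left( {#1} \right)}}
\newcommand{\Om}[1]{\ensuremath{\Omega\left( {#1} \right)}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}

\begin{document}

\title{Nearly Tight Bounds on the Complexity of Detecting\\
    Entropy in a Rapidly Mixing Quantum Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

Schumacher's Coding Theorem (see, e.g.,~\cite{NC00}) says that $n$ independent copies of a quantum state $\nu$ lie almost entirely in a subspace of dimension about $2^{n H(\nu)}$, where $H$ is the von Neumann entropy. Much is known about how large $n$ must be before an observer can notice that such a memoryless source has low entropy. Batu, Dasgupta, Kumar and Rubinfeld~\cite{BDKR05} studied the classical case. In the quantum case, Childs, Harrow and Wocjan~\cite{CHW07} proved that it takes $\Theta(r)$ copies to tell whether a state is maximally mixed on an unknown subspace of dimension $r$ or on one of dimension $2r$. O'Donnell and Wright~\cite{OW15} proved that it takes $\Theta(r^2)$ copies to tell whether a state has rank at most $r$ or is at constant distance from all such states, if we must never err in the first case.

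For sources with memory, Gagie~\cite{Gag09} asked how many characters it takes just to tell entropy $0$ from nearly maximal entropy. For classical $k$th-order Markov sources over $\sigma$ letters he proved a lower bound of $(\sigma-k)^{k/2-\epsilon}$, and later $\Om{\sigma^{k/2}}$~\cite{Gag10}; see~\cite{HJL18} for subsequent work on estimation for mixing chains. We consider his question when the characters and the memory are quantum. The outputs of such sources are the finitely correlated states of Fannes, Nachtergaele and Werner~\cite{FNW92}. The deterministic sources are replaced by the noiseless ones, whose outputs are the uniform matrix product states. If the memory has dimension $D$ and the alphabet is fixed, then counting parameters, as Navascu\'es and V\'ertesi~\cite{NV18} did, shows that $\Oh{D^2}$ characters suffice to tell a noiseless source from white noise. Applying the memoryless tests to well-separated blocks does no better, since a long block generally has rank $D^2$. We know of no earlier subquadratic bound. The tests of Soleimanifar and Wright~\cite{SW22} use many copies of the whole state, whereas we see only one run of the source.

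We show that the question has two different answers. First, suppose the source has memory dimension at most $D$, mixing time at most $t$, and entropy either $0$ or at least a positive constant. Then a joint measurement of $\Oh{t D \log^2 D}$ characters tells which, with high probability, and $\Om{D}$ characters are necessary even when $t = \Oh{\log D}$. For rapidly mixing sources the complexity is therefore about the square root of the number of parameters of a noiseless source. Second, suppose we want a certificate, meaning that we must never report positive entropy for a noiseless source of memory dimension $D$. Then there is a sharp threshold at $D^2/4$ characters for detecting any fixed memoryless source of positive entropy. The constant $1/4$ depends neither on the alphabet nor on that entropy, and it is the same with or without a promise of rapid mixing. In Gagie's setting there is no such gap between testing and certifying, because a deterministic source can begin with any string that it could ever emit.

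Throughout, the alphabet size $\sigma \geq 2$ is fixed, $D \geq 2$, and $\log$ means $\log_2$. A \emph{source} with memory dimension $D$ is given by an isometry from the memory $\CC^D$ to the tensor product of a character $\CC^\sigma$, a waste register and the memory. At each step it applies the isometry, emits the character and discards the waste. This induces a channel $\cE$ on the memory, which starts in a state $\rho$ with $\cE(\rho) = \rho$. We write $\omega_n$ for the state of the first $n$ characters. The source's \emph{entropy} is $\lim_n H(\omega_n)/n$, which equals $\inf_n H(\omega_n)/n$ by subadditivity. The source is \emph{noiseless} if there is no waste register; then $\omega_n$ has rank at most $D^2$ and the entropy is $0$. Any algorithm that samples at most $n$ characters, adaptively or not, amounts to a measurement of $\omega_n$.

The \emph{mixing time} is the least $t \geq 1$ such that $\cE^t$ at least halves the trace norm of every traceless Hermitian matrix. Given upper bounds $D$ and $t$, and $0 < \delta < 1$, let $g(\delta) = t \lceil \log (2 D^2/\delta) \rceil$. Every joint state $\xi$ of some register $Y$ and the memory satisfies
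\begin{equation} \label{eq:mix}
\left\| (\id \otimes \cE^\ell)(\xi) - \xi_Y \otimes \rho \right\|_1 \leq \delta
\qquad \mbox{for } \ell \geq g(\delta)\,.
\end{equation}
To see why, write $\xi = \sum_{u,v} \xi_{uv} \otimes |u\rangle\langle v|$ with $\|\xi_{uv}\|_1 \leq 1$. Splitting into Hermitian and anti-Hermitian parts gives $\|\cE^{jt}(|u\rangle\langle v|) - \langle v|u \rangle \rho\|_1 \leq 2^{1-j}$, and there are at most $D^2$ terms.

We start with the upper bound. Our first lemma says that, viewed in long blocks, the output of a mixing source with entropy $0$ is nearly a chain of identical entangled pairs. This picture is familiar from the renormalization of matrix product states~\cite{VCLRW05}; we need a quantitative form of it.

\begin{lemma} \label{lem:pairs}
Suppose a source with memory dimension at most $D$ and mixing time at most $t < \infty$ has entropy $0$. Then it has the same output as a noiseless source with memory dimension $D' \leq D$. Moreover, if $\ell \geq g(\delta)$ and $\sigma^\ell \geq D^2$, then there are a unit vector $\Phi \in \CC^{D'} \otimes \CC^{D'}$ and an isometry $W$ from $\CC^{D'} \otimes \CC^{D'}$ to a block of $\ell$ characters such that, for every $m$, some purification of $\omega_{m\ell}$ is within distance $m \sqrt{\delta}$ of
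\[
\Psi_m = \left( \bigotimes_{i=1}^m W_{R_{i-1} L_i} \right) \bigotimes_{i=0}^m \Phi_{L_i R_i}\,.
\]
Here the $i$th block is made from the registers $R_{i-1}$ and $L_i$, while $L_0$ and $R_m$ are the purifying registers.
\end{lemma}

\begin{proof}
Fannes, Nachtergaele and Werner~\cite{FNW94} proved that a finitely correlated state with decaying correlations and entropy $0$ is pure, and is the output of a noiseless source whose channel $\cE'$ is primitive. That is, the powers of $\cE'$ send every state towards one state $\rho'$ of full rank. Their theorem applies by~(\ref{eq:mix}). Let $D'$ be the new source's memory dimension, let $\Phi_{LR}$ purify $\rho'$ with $R$ as the memory, and let
\[
\epsilon_s = \left\| (\id \otimes \cE'^{\,s})(\Phi) - \Phi_L \otimes \rho' \right\|_1 ,
\]
where we identify a unit vector with its density matrix. Then $\epsilon_s \to 0$.

The state $\Phi_L \otimes \rho'$ is purified by two copies of $\Phi$. By Uhlmann's Theorem, if $\sigma^s \geq D'^2$ then there is an isometry $W_s$ such that emitting $s$ characters has the same effect on $\Phi$, up to distance $\sqrt{\epsilon_s}$, as the following operation: create a fresh copy of $\Phi$, apply $W_s$ to the old memory and the left half of that copy, and take its right half as the new memory. All purifications of $\rho'$ are related by isometries, so we can make this replacement, with the same error, in any pure state in which the memory's marginal is $\rho'$.

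Now consider two stretches of $s$ characters separated by $j \geq 0$ others. Make the replacement for both stretches, undo $W_s$ on each, and keep the two registers that face the gap. This shows that local operations on the two stretches produce a state that tends to $(\id \otimes \cE'^{\,j})(\Phi)$ as $s \to \infty$.

For $j = 0$, the original source produces the two stretches by local operations from a pure state of Schmidt rank at most $D$. Thus $\Phi$ is a limit of mixtures of pure states of Schmidt rank at most $D$. Such mixtures form a closed set and $\Phi$ is pure, so $D' \leq D$. For $j = \ell$, the two stretches are within $\delta$ of the product of their marginals, by~(\ref{eq:mix}) for the original source. Local operations preserve this, so $\epsilon_\ell \leq \delta$. Finally, we take $W = W_\ell$ and make the replacement for each of the $m$ blocks in turn. \qed
\end{proof}

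In contrast, positive entropy destroys almost all interference between different orderings of the blocks.

\begin{lemma} \label{lem:positive}
Suppose a source with memory dimension at most $D$ and mixing time at most $t$ has entropy at least $h > 0$. Let $b = \lceil (2 + 4 \log D)/h \rceil$ and $\ell = r (g(\delta) + b)$, for an integer $r \geq 1$. If $P$ permutes $m$ consecutive blocks of $\ell$ characters and is not the identity, then
\[
|\tr (P \omega_{m\ell})|^2 \leq \exp \left( - \frac{r h}{2 \log \sigma} \right) + 2 r \delta\,.
\]
\end{lemma}

\begin{proof}
Divide each block into $r$ pieces, each consisting of a gap of $g(\delta)$ characters followed by a window of $b$ characters. Let $\Psi$ be the pure state of the characters, the waste, the final memory and a register purifying the initial memory. The joint state of one window's characters and waste has rank at most $D^2$. Let $\Pi$ project onto its support, and let $\eta$ be the state of the waste alone.

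Suppose $P$ moves block $j$ to position $i \neq j$; it does not move the waste. Let $\Pi^*$ be the product of the copies of $\Pi$ for the $r$ windows of block $i$. Since $\Pi^* \Psi = \Psi$, we have $|\langle \Psi, P \Psi \rangle|^2 \leq \langle \Psi, P^\dagger \Pi^* P \Psi \rangle$. The operator $P^\dagger \Pi^* P$ tests the characters of the windows in block $j$ against the waste of the windows in block $i$. Each of these $2r$ windows is preceded by a gap so, by~(\ref{eq:mix}), their joint state is within $2 r \delta$ of the product of its marginals. Therefore
\[
|\tr (P \omega_{m\ell})|^2 \leq \left( \tr \Pi (\omega_b \otimes \eta) \right)^r + 2 r \delta\,.
\]
Taking the partial trace against $\eta$, we can write $\tr \Pi (\omega_b \otimes \eta) = \tr (F \omega_b)$ with $0 \preceq F \preceq I$ and $\tr F \leq D^2$. This is at most the sum $q$ of the $D^2$ largest eigenvalues of $\omega_b$. Grouping those eigenvalues together gives
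\[
b h \leq H(\omega_b) \leq 1 + 2 \log D + (1 - q)\, b \log \sigma\,,
\]
so $q \leq 1 - h/(2 \log \sigma)$ by our choice of $b$. \qed
\end{proof}

Our test exchanges two runs of blocks that need not have the same length. Classically, such an exchange preserves a string's tuple counts when its four endpoints form two interleaved pairs of repeats~\cite{Ukk92}. For a quantum source with entropy $0$, each exchange has expectation about $1/D^2$ or more. With $m$ blocks there are about $m^4$ exchanges, so their sum has a signal of order at least $m^4/D^2$, against noise of order $m^2$ when the entropy is positive.

\begin{theorem} \label{thm:upper}
Fix $h > 0$ and $\epsilon > 0$. Suppose we know that a source has memory dimension at most $D$, mixing time at most $t$, and entropy either $0$ or at least $h$. Then we can decide which, with probability at least $1 - \epsilon$, after sampling $\Oh{t D \log^2 D}$ characters.
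\end{theorem}

\begin{proof}
We can assume $h \leq \log \sigma$. For a large integer constant $C$, let
\[
m = C D\,, \qquad N = \binom{m+1}{4}\,, \qquad
r = \left\lceil \frac{2 \log \sigma}{h} \ln (2 N^2) \right\rceil , \qquad
\delta = \frac{1}{4 r N^2}\,,
\]
and let $\ell$ be as in Lemma~\ref{lem:positive}. Then $\sigma^\ell \geq 2^{bh} \geq D^2$ and $m \ell = \Oh{t D \log^2 D}$. We sample $m$ blocks of $\ell$ characters.

For each quadruple $\alpha = (i_1, i_2, i_3, i_4)$ with $0 \leq i_1 < i_2 < i_3 < i_4 \leq m$, form the list
\[
1, \ldots, i_1, \quad i_3 + 1, \ldots, i_4, \quad i_2 + 1, \ldots, i_3, \quad
i_1 + 1, \ldots, i_2, \quad i_4 + 1, \ldots, m\,,
\]
and let $P_\alpha$ move the $j$th block to the position given by the $j$th entry. These $N$ permutations are distinct and their set is closed under taking inverses, so $Z = \sum_\alpha P_\alpha$ is Hermitian. We measure $Z$ and answer ``$0$'' if and only if the outcome is at least $N/(2 D^2)$.

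Suppose the entropy is at least $h$. By Lemma~\ref{lem:positive}, $|\tr (P_\alpha^\dagger P_\beta\, \omega_{m\ell})| \leq 1/N$ whenever $\alpha \neq \beta$, so $\tr (Z^2 \omega_{m\ell}) \leq 2N$. By Markov's Inequality, we err with probability at most $8 D^4/N = \Oh{1/C^4}$.

Now suppose the entropy is $0$. By Lemma~\ref{lem:pairs} we can assume the state is $\Psi_m$, which changes probabilities by at most $m \sqrt{\delta} \leq m/N$. In $P_\alpha \Psi_m$ the copies of $\Phi$ link the blocks in the order of the list. The only new links join $L_{i_1}$ to $R_{i_3}$, $L_{i_4}$ to $R_{i_2}$, $L_{i_3}$ to $R_{i_1}$, and $L_{i_2}$ to $R_{i_4}$. Thus we get the same vector by applying $\tau_\alpha = (i_1\ i_3)(i_2\ i_4)$ to the registers $R_0, \ldots, R_m$ before applying the copies of $W$.

Those registers are independent, each in the same state $\rho'$ of rank at most $D$. The expectation of a permutation of them is the product, over its cycles, of $\tr \rho'^{\,j}$, where $j$ is the cycle's length. Let $p = \tr \rho'^{\,2} \geq 1/D$. Then $Z$ has mean $N p^2$. If $\alpha$ and $\beta$ share exactly $s$ indices, then $\tau_\alpha \tau_\beta$ moves at least $8 - 2s$ points. Since $\tr \rho'^{\,j} \leq p^{j/2}$ for $j \geq 2$, it follows that
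\[
0 \leq \langle P_\alpha \Psi_m, P_\beta \Psi_m \rangle \leq p^{4-s}\,.
\]
The pairs with $s = 0$ contribute at most $(N p^2)^2$ to the second moment, so the variance of $Z$ is at most
\[
N \sum_{s=1}^4 \binom{4}{s} \left( (m+1) p \right)^{4-s}
\leq 15 N (m+1)^3 p^3
= \Oh{\frac{(N p^2)^2}{m p}} .
\]
Since $m p \geq C$ and our threshold is at most half the mean, Chebyshev's Inequality shows that we err with probability $\Oh{1/C}$. \qed
\end{proof}

For the remaining results we use the correspondence between permutations and products of traces, due to Razmyslov~\cite{Raz74} and Procesi~\cite{Pro76}. A noiseless source's isometry has the form $\sum_a |a\rangle \otimes A_a$ for $D \times D$ matrices $A_1, \ldots, A_\sigma$. We view $x \in (\CC^\sigma)^{\otimes n}$ as the noncommutative polynomial $x(A) = \sum_w x_w A_{w_n} \cdots A_{w_1}$, where $w$ ranges over the words of length $n$. If $\bar{x}$ is the complex conjugate of $x$, then
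\begin{equation} \label{eq:poly}
\langle \bar{x}, \omega_n \bar{x} \rangle = \tr \left( x(A)\, \rho\, x(A)^\dagger \right) .
\end{equation}

Let $G$ be the symmetric group on $\{0, \ldots, n\}$, let $S_n$ be the stabilizer of $0$, and let $c = (0\ 1\ \cdots\ n)$. Give the group algebra $\CC[G]$ the inner product that makes $G$ orthonormal, and let $T$ be its action on $(\CC^D)^{\otimes (n+1)}$ by permuting factors. For $\pi \in S_n$, let $P_\pi$ move the $i$th character to position $\pi(i)$. Let $\cY$ be the subspace of $\CC[G] \otimes (\CC^\sigma)^{\otimes n}$ fixed by all the maps $\tau \otimes x \mapsto \pi \tau \pi^{-1} \otimes P_\pi x$. If $y = \sum_w y_w \otimes |w\rangle$ is in $\cY$, then $y_w$ commutes with the stabilizer $K_w \subseteq S_n$ of $w$. With one more $D \times D$ matrix variable $B$, define
\[
\ev (y) = \sum_w \tr \left( T(y_w)\, (B \otimes A_{w_1} \otimes \cdots \otimes A_{w_n}) \right) .
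\]
Words of the same \emph{type}, meaning with the same letter counts, contribute equal terms to this sum. The cycles $\pi c \pi^{-1}$ for $\pi \in S_n$ are distinct, so
\[
J x = \frac{1}{\sqrt{n!}} \sum_{\pi \in S_n} \pi c \pi^{-1} \otimes P_\pi x
\]
defines an isometry into $\cY$. Since $\tr (T(c) (B_0 \otimes \cdots \otimes B_n)) = \tr (B_n \cdots B_0)$, we have
\begin{equation} \label{eq:ev}
\ev (J x) = \sqrt{n!}\, \tr (x(A) B)\,.
\end{equation}

Our hard sources are the random quantum expanders studied by Hastings~\cite{Has07}. Short windows of random matrix product states are known to be nearly maximally mixed~\cite{CGP13}. We need this, on average over the source, for windows of length proportional to $D$.

\begin{lemma} \label{lem:random}
Let $U_1, \ldots, U_\sigma$ be independent Haar-random $D \times D$ unitaries, and consider the noiseless source with $A_a = U_a/\sqrt{\sigma}$ and $\rho = I/D$. For every $n$,
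\[
\frac{1}{2} \left\| \Ex\, \omega_n - I/\sigma^n \right\|_1 \leq \frac{7 n^2}{D^2}\,.
\]
\end{lemma}

\begin{proof}
We can assume $n \leq D/2$. Fix $x$, let $y = Jx$, and let $B$ be another independent Haar-random unitary. By~(\ref{eq:poly}) and~(\ref{eq:ev}),
\[
\sigma^n \langle \bar{x}, (\Ex\, \omega_n) \bar{x} \rangle
= \Ex\, |\tr (x(U) B)|^2 = \frac{1}{n!}\, \Ex\, |\ev (y)|^2\,,
\]
where $\ev(y)$ is evaluated at $B$ and the $U_a$. Terms of different types are uncorrelated, because multiplying any $U_a$ by a phase preserves its distribution.

For a subgroup $K$ of $G$, let $M_K = \sum_{\tau \in K} D^{\cyc (\tau)} \tau$, where $\cyc$ counts cycles on $\{0, \ldots, n\}$. Fix $w$, write $K = K_w$, and let $\mathrm{Wg}(\tau)$ be the coefficient of $\tau$ in $M_K^{-1}$. The Weingarten formula~\cite{CS06}, applied to each of the independent unitaries, says that every operator $Y$ satisfies
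\[
\Ex \left| \tr \left( Y (B \otimes U_{w_1} \otimes \cdots \otimes U_{w_n}) \right) \right|^2
= \sum_{\alpha, \beta \in K} \mathrm{Wg}(\alpha \beta^{-1}) \tr \left( Y\, T(\alpha)\, Y^\dagger\, T(\beta^{-1}) \right) .
\]
We take $Y = T(y_w)$, which commutes with $T(K)$. For any $z \in \CC[G]$, the trace of $T(z)$ is the coefficient of the identity in $z M_G$, so the right-hand side is $|K| \langle y_w, M_G M_K^{-1} y_w \rangle$. There are $n!/|K|$ words of the same type as $w$. Summing over the types gives
\begin{equation} \label{eq:gram}
\sigma^n \langle \bar{x}, (\Ex\, \omega_n) \bar{x} \rangle
= \sum_w \left\langle y_w,\, M_G M_{K_w}^{-1}\, y_w \right\rangle .
\end{equation}

Let $X_i$ be the sum of the transpositions $(j\ i)$ with $j < i$, and let $X_i'$ be the sum of those that lie in $K$. Acting by left multiplication, these are Hermitian operators of norm at most $D/2$. Jucys~\cite{Juc74} showed that the $X_i$ commute and $M_G = \prod_{i=0}^n (D + X_i)$. Since $K$ is a product of symmetric groups, the $X_i'$ also commute and $M_K = \prod_{i=0}^n (D + X_i')$. Now $M_G$ is central, $e^u \geq 1 + u$, and $u - u^2 \leq \ln (1+u) \leq u$ for $|u| \leq 1/2$. Therefore
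\[
M_G M_K^{-1} \succeq I + \ln M_G - \ln M_K
\succeq I + \frac{1}{D} \sum_i (X_i - X_i') - \frac{1}{D^2} \sum_i X_i^2\,.
\]
The term of order $1/D$ contributes nothing to~(\ref{eq:gram}), because $y_w$ is supported on $(n+1)$-cycles and multiplying by a transposition changes their sign. Since $J$ is real, we obtain
\[
\sigma^n\, \Ex\, \omega_n \succeq I - Q/D^2\,, \qquad \mbox{where }
Q = J^\dagger \left( \sum_i X_i^2 \otimes I \right) J \succeq 0\,.
\]
It follows that the distance we want to bound is at most $\tr Q/(\sigma^n D^2)$.

The element $\sum_i X_i^2$ is $\binom{n+1}{2}$ times the identity plus the sum of all $3$-cycles. Hence $Q = \binom{n+1}{2} I + \sum_\pi P_\pi$, where the sum is over those $\pi$ for which $\pi c \pi^{-1} = (0\ \pi(1)\ \cdots\ \pi(n))$ differs from $c$ at exactly three points. These are the permutations that exchange two adjacent runs. At most $n (s-1)$ of them have runs of total length $s$. Each of those moves $s$ points and so has $\tr P_\pi \leq \sigma^{n - s/2}$. Thus
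\[
\frac{\tr Q}{\sigma^n} \leq \binom{n+1}{2} + n \sum_{s \geq 2} (s-1)\, 2^{-s/2} \leq 7 n^2\,,
\]
as required. \qed
\end{proof}

\begin{theorem} \label{thm:lower}
Suppose we know that a source either emits independent maximally mixed characters, and so has entropy $\log \sigma$, or is noiseless with memory dimension $D$ and mixing time at most $10 \log D$. In the worst case, an algorithm that samples at most $n$ characters decides which with probability at most $1/2 + 4 n^2/D^2 + o(1)$ as $D \to \infty$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:random}, it is enough to show that the random source described there has mixing time at most $10 \log D$ with probability $1 - o(1)$. Its channel is $\cE = \sigma^{-1} \sum_a U_a \otimes \bar{U}_a$. Bordenave and Collins~\cite{BC24} proved that the norm of any fixed polynomial in the operators $U_a \otimes \bar{U}_a$, restricted to the traceless matrices, converges in probability to the norm of the same polynomial in the regular representation of the free group. By Haagerup's Inequality~\cite{Haa79}, a combination of reduced words of length $k$ has norm there at most $k+1$ times the Euclidean norm of its coefficients. For $\cE^{10}$ this bound is $11 \sigma^{-5} < 1/2$. With probability $1 - o(1)$, therefore, every traceless $Y$ satisfies
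\[
\|\cE^{10 j}(Y)\|_1 \leq \sqrt{D}\, 2^{-j} \|Y\|_2 \leq \sqrt{D}\, 2^{-j} \|Y\|_1
\]
for all $j$. Taking $j = \lceil 1 + (\log D)/2 \rceil$ proves the claim for large $D$. \qed
\end{proof}

We now turn to certificates. Let $\cI_n$ be the space of those $x \in (\CC^\sigma)^{\otimes n}$ with $x(A) = 0$ for all $D \times D$ matrices $A_1, \ldots, A_\sigma$, that is, the homogeneous polynomial identities of degree $n$. Navascu\'es and V\'ertesi~\cite{NV18} observed that such identities rule out matrix product states, as~(\ref{eq:poly}) shows; see also~\cite{DMS22}. We need to know when they fill most of the space. The value $D^2/4$, and its explanation by the shape of a random Young diagram, have appeared in the physics literature on relations among products of traces~\cite{BY23,OC23}. The next two lemmas let us prove the same threshold for polynomials without traces, with the words weighted by any memoryless source of positive entropy.

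The algebra $\CC[G]$ is an orthogonal sum of two-sided ideals, one for each partition $\lambda$ of $n+1$. For a set $\Lambda$ of partitions, let $\cY_\Lambda$ consist of those $y \in \cY$ for which every $y_w$ lies in the sum of the ideals indexed by $\Lambda$. Write $\cY_{>D}$ and $\cY_{\leq D}$ when $\Lambda$ is the set of partitions with more than $D$ rows and with at most $D$ rows, respectively. The following lemma is a form of the theorem of Razmyslov and Procesi; we include its short proof.

\begin{lemma} \label{lem:kernel}
We have $x \in \cI_n$ if and only if $Jx \in \cY_{>D}$.
\end{lemma}

\begin{proof}
Let $y = Jx$. By~(\ref{eq:ev}), $x \in \cI_n$ if and only if $\ev(y)$ vanishes identically. Different types have different degrees in the $A_a$, so this happens if and only if $\tr (T(y_w) (B \otimes A_{w_1} \otimes \cdots \otimes A_{w_n}))$ vanishes identically for each $w$. By polarization, these tensor products span all the operators that commute with $T(K_w)$, and $T(y_w)^\dagger$ is such an operator. Thus the condition is that $T(y_w) = 0$ for each $w$. By Schur--Weyl duality, the kernel of $T$ is the sum of the ideals whose partitions have more than $D$ rows. \qed
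\end{proof}

Recall that the Plancherel measure gives $\lambda$ probability $\chi_\lambda(\id)^2/(n+1)!$, where $\chi_\lambda$ is the corresponding irreducible character of $G$.

\begin{lemma} \label{lem:plancherel}
Fix a state $\nu$ on $\CC^\sigma$ whose largest eigenvalue is $\kappa < 1$. For all sufficiently large $n$, if $\Lambda$ has Plancherel measure $p$ then the trace of $I \otimes \nu^{\otimes n}$ on $\cY_\Lambda$ is $\Oh{n p^\theta}$, where $\theta = \log (1/\kappa)/(4 \log n)$.
\end{lemma}

\begin{proof}
Conjugation by $\pi$ has trace $\chi_\lambda(\pi)^2$ on the ideal indexed by $\lambda$. Averaging over $S_n$ projects onto $\cY$, so the trace we want is
\[
\frac{1}{n!} \sum_{\pi \in S_n} \tr (P_\pi \nu^{\otimes n}) \sum_{\lambda \in \Lambda} \chi_\lambda(\pi)^2\,.
\]
Consider a conjugacy class of $S_n$ whose elements have $n - j$ cycles on $\{1, \ldots, n\}$. Each is a product of $j$ transpositions, so the class has size at most $n^{2j}$. Also $0 \leq \tr (P_\pi \nu^{\otimes n}) \leq \kappa^j$, because $\tr \nu^s \leq \kappa^{s-1}$.

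We bound the inner sum in two ways. It is at most $p\, (n+1)!$, because $|\chi_\lambda(\pi)| \leq \chi_\lambda(\id)$. By column orthogonality it is also at most the order of the centralizer of $\pi$ in $G$, which is at most $n+1$ times the order of its centralizer in $S_n$. For $n$ large enough that $\theta \leq 1$, the class therefore contributes at most
\[
(n+1)\, \kappa^j \min (p n^{2j}, 1) \leq (n+1)\, \kappa^j (p n^{2j})^\theta = (n+1)\, p^\theta \kappa^{j/2}\,.
\]
Subtracting $1$ from each cycle length shows that there are no more such classes than partitions of $j$. Summing over $j$ gives at most $(n+1)\, p^\theta \prod_{i \geq 1} (1 - \kappa^{i/2})^{-1}$, and the product converges. \qed
\end{proof}

\begin{theorem} \label{thm:threshold}
Fix $0 < \epsilon < 1/4$ and a state $\nu$ on $\CC^\sigma$ with $H(\nu) > 0$, and let $D$ be sufficiently large.
\begin{enumerate}
\item There is an algorithm, not depending on $\nu$, that samples $\lceil (1/4 + \epsilon) D^2 \rceil$ characters and never reports positive entropy for a noiseless source of memory dimension at most $D$, whatever its mixing time. For the source emitting independent copies of $\nu$, it reports positive entropy with probability $1 - 2^{-\Om{D/\log D}}$.
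\item Suppose an algorithm samples at most $(1/4 - \epsilon) D^2$ characters and never reports positive entropy for a noiseless source of memory dimension $D$ and mixing time at most $10 \log D$. Then, for the source emitting independent copies of $\nu$, it reports positive entropy with probability at most $2^{-\Om{D/\log D}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $n = \lceil (1/4 + \epsilon) D^2 \rceil$ for the first part and $n = \lfloor (1/4 - \epsilon) D^2 \rfloor$ for the second. Let $\Pi$ project onto $\cI_n$, which is closed under complex conjugation. For the first part, our algorithm measures $\Pi$ and reports positive entropy if it finds the state in $\cI_n$. By~(\ref{eq:poly}), this never happens for a noiseless source of memory dimension at most $D$.

For the second part, let $F$ be the measurement operator with which the given algorithm reports positive entropy, and let $\bar{x}$ be in its range. By~(\ref{eq:poly}) and the proof of Theorem~\ref{thm:lower}, $x(U) = 0$ for a set of tuples of unitaries of positive Haar measure. Since $x(U)$ is real-analytic and the unitary group is connected, it vanishes for all tuples of unitaries. These are Zariski dense among tuples of matrices, so $x \in \cI_n$. Hence $F \preceq \Pi$. In both parts, then, it remains to estimate $\tr (\Pi \nu^{\otimes n})$.

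Linear substitutions of the variables preserve $\cI_n$, so we can assume $\nu$ is diagonal. Then $\nu^{\otimes n}$ is a scalar on the words of each type. The spaces $\cI_n$, $\cY_{>D}$ and $\cY_{\leq D}$ split according to type, and $J$ preserves types. By Lemma~\ref{lem:kernel}, $J$ embeds $\cI_n$ in $\cY_{>D}$, and $J$ followed by the projection onto $\cY_{\leq D}$ is injective on $\cI_n^\perp$. Comparing dimensions within each type gives
\[
\tr (\Pi \nu^{\otimes n}) \leq \tr \left( (I \otimes \nu^{\otimes n})|_{\cY_{>D}} \right)
\qquad \mbox{and} \qquad
1 - \tr (\Pi \nu^{\otimes n}) \leq \tr \left( (I \otimes \nu^{\otimes n})|_{\cY_{\leq D}} \right) .
\]

By the Robinson--Schensted correspondence, the number of rows under the Plancherel measure is distributed as the length of the longest increasing subsequence of a random permutation of $n+1$ elements. Its median is $\mu = (2 + o(1)) \sqrt{n}$~\cite{LS77,VK77}, and it differs from $\mu$ by at least $u$ with probability at most $4 \exp (-u^2/(4 (\mu + u)))$~\cite{Tal95}. Thus the partitions with at most $D$ rows have measure $2^{-\Om{D}}$ in the first part, and those with more than $D$ rows have measure $2^{-\Om{D}}$ in the second. In each case, Lemma~\ref{lem:plancherel} bounds the relevant trace by $2^{-\Om{D/\log D}}$. \qed
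\end{proof}

By Lemma~\ref{lem:pairs}, the algorithm in the first part also never errs on a source with entropy $0$, memory dimension at most $D$ and finite mixing time, even if that source produces waste. Taking $\nu = I/\sigma$ and noting that $\cI_n \otimes \CC^\sigma \subseteq \cI_{n+1}$, we get an algebraic consequence: for any fixed number $\sigma \geq 2$ of variables, the polynomial identities of $D \times D$ matrices account for a fraction $o(1)$ of the dimensions in every degree up to $(1/4 - \epsilon) D^2$, and a fraction $1 - o(1)$ in every degree from $(1/4 + \epsilon) D^2$ on.

Theorems~\ref{thm:upper} and~\ref{thm:lower} differ by a factor of $\Oh{\log^3 D}$ when the mixing time is at most $10 \log D$, and we have not closed that gap. Nor have we determined the complexity when errors are allowed and nothing is known about mixing. For telling an arbitrary noiseless source from white noise, our results place it between $\Om{D}$ and $(1/4 + o(1)) D^2$.

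\end{document}
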